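# Sharp Convergence Exponents of a Hybrid Three-Term Conjugate Gradient Algorithm for Nonconvex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** For nonconvex functions, the hybrid three-term conjugate gradient method of Tian, Wang, Pang, Zhang and Meng is known to satisfy $\liminf\|g_k\|=0$ when a modified secant equation is used. We determine how many of its iterates must be nearly stationary, and at what rate. Assume a bounded level set, a Lipschitz gradient and Wolfe steps. For every $m\ge1$, the minima of the gradient norms over $m+1$ consecutive iterates are then summable to the power $2+\theta/m$. Here $\theta=1$ for the basic method, and $\theta=\min\{p/2,1\}$ for the modified secant equation with fixed exponent $p$. Examples in $\mathbb R^{13}$ show that each of these powers is optimal. Consequently, for $1/(m+2)\le\rho<1/(m+1)$, the $\rho$-quantile of the first $N$ gradient norms has worst-case decay exponent exactly $m/(2m+\theta)$. The median need not tend to zero: in an example in $\mathbb R^3$, every second gradient has norm one. All examples are coercive, have Lipschitz gradients, and use the first local minimizer along each search direction.

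**Keywords:** three-term conjugate gradient method; Wolfe line search; modified secant equation; global convergence; lower bound; Whitney extension

## 1. Introduction

We study the unconstrained problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$

where $f$ is continuously differentiable and possibly nonconvex. A conjugate gradient (CG) method for (1) generates points $x_{k+1}=x_k+\alpha_kd_k$; see [1] for a survey. Throughout, we write

$$g_k=\nabla f(x_k),\qquad \gamma_k=\|g_k\|,\qquad s_k=x_{k+1}-x_k,\qquad y_k=g_{k+1}-g_k .$$

The step size $\alpha_k>0$ is required to satisfy the Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\sigma_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\sigma_2g_k^Ts_k,\qquad 0<\sigma_1<\sigma_2<1.\tag{2}$$

The Polak–Ribière–Polyak (PRP) and Hestenes–Stiefel (HS) methods can keep every gradient away from zero on nonconvex functions. Powell [2] showed this for PRP. Dai [3] gave an example with Wolfe steps that covers HS, and Diao [4] recently treated arbitrary Wolfe constants by means of an unbounded orbit. Remedies include truncating the conjugate parameter [5,6] and adding a third term to the direction [7,8].

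Tian et al. [9] combined the three-term PRP and HS directions with the Dai–Liao term of [6]:

$$d_{k+1}=-g_{k+1}+\frac{g_{k+1}^T(y_k-ts_k)}{\max\{y_k^Ts_k,\gamma_k^2\}}\,s_k-\frac{g_{k+1}^Ts_k}{\max\{y_k^Ts_k,\gamma_k^2\}}\,y_k.\tag{3}$$

Assuming a bounded level set, a Lipschitz gradient and (2), they proved that $\gamma_k\to0$ for uniformly convex functions. For general functions, they replaced $y_k$ by the modified secant vector of Li and Fukushima [10] and proved that $\liminf\gamma_k=0$.

A lower limit says nothing about how often the gradient is small. The same is true of the complexity bounds for CG methods with restarts [11,12], which concern the best iterate. The full limit $\gamma_k\to0$ is known for PRP with a specially designed line search [13]. For steepest descent, (2) gives $\sum\gamma_k^2<\infty$, so any fixed fraction $\rho<1$ of the first $N$ gradients have norm $o(N^{-1/2})$; see [14] for related refinements. Rates that hold outside a set of iterations of density zero have been studied for a different algorithm in [15].

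We determine the corresponding rates for both algorithms of [9]. Put

$$\mu_{k,m}=\min\{\gamma_k,\dots,\gamma_{k+m}\},\qquad q_m=2+\frac{\theta}{m}\quad(m\ge1),\tag{4}$$

where $\theta=1$ for (3), and $\theta=\min\{p/2,1\}$ for the modified secant vector with fixed exponent $p>0$. For a bounded level set, a Lipschitz gradient and Wolfe steps, we prove the following.

- The series $\sum_k\mu_{k,m}^{q_m}$ converges for every $m\ge1$ (Theorem 1). In particular, $\min\{\gamma_k,\gamma_{k+1}\}\to0$, even without the modified secant equation.
- In dimension 3, it can happen that $\gamma_k=1$ for all odd $k$ (Theorem 2). Thus the convexity assumption cannot be dropped from the first theorem of [9], and the lower limit in the second cannot be replaced by a limit.
- In dimension 13, no exponent $q_m$ can be lowered (Theorem 3).
- Over all dimensions, the worst-case decay exponent of the $\rho$-quantile of the gradient norms is a step function of $\rho$, with jumps at $\rho=\frac12,\frac13,\frac14,\dots$ (Theorem 4).

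The examples exist for all Wolfe constants, and their steps are first local minimizers. We know of no earlier determination of such exponents for a CG method.

Several ideas in the proofs come from earlier work. The observation that a short step nearly restarts the method underlies Property (∗) of Gilbert and Nocedal [5]. The finite total decrease of $f$ is also used to control search directions in [16]. Prescribing the orbit before the function follows [2–4], and Mascarenhas [17] used Whitney's extension theorem for this purpose. Our Cantor set construction follows the idea of Whitney's example [18].

Section 2 states the algorithm and proves the upper bounds. Section 3 develops a way to construct objective functions with prescribed orbits. Section 4 contains the examples and the quantile rates, and Section 5 concludes.

## 2. Motivation and Algorithm

The direction (3) has the step $s_k$, rather than $d_k$, above the PRP denominator $\gamma_k^2$. With exact line searches it becomes

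$$d_{k+1}=-g_{k+1}+\min\{1,\alpha_k\}\,\frac{g_{k+1}^Ty_k}{\gamma_k^2}\,d_k .$$

While the gradients stay large, the decrease of $f$ forces $\alpha_k$ to be small, so the influence of the old direction fades geometrically. A single very small gradient, however, can make the next direction almost orthogonal to the next gradient. The exponents $q_m$ measure how much of this effect can survive for $m$ further steps.

### 2.1. The Algorithm and Its Basic Properties

Fix $C\ge0$, $p>0$ and $T\ge0$. Define

$$z_k=y_k+C\gamma_k^ps_k,\qquad D_k=\max\{z_k^Ts_k,\gamma_k^2\},$$

$$d_{k+1}=-g_{k+1}+\frac{g_{k+1}^T(z_k-t_ks_k)}{D_k}\,s_k-\frac{g_{k+1}^Ts_k}{D_k}\,z_k,\qquad 0\le t_k\le T+\frac{\|z_k\|^2}{D_k}.\tag{5}$$

**Algorithm 1: Hybrid three-term CG method of [9].**

- **Step 0.** Given $x_0$, put $d_0=-g_0$ and $k=0$.
- **Step 1.** Terminate if $g_k=0$.
- **Step 2.** Find $\alpha_k>0$ satisfying (2), and put $x_{k+1}=x_k+\alpha_kd_k$.
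- **Step 3.** Obtain $d_{k+1}$ from (5), increase $k$ by one, and return to Step 1.

**Remark 1.** The case $C=0$ is the method HTTCG of [9]. Since Wolfe steps give $y_k^Ts_k>0$, the case $C>0$ is the method HTTCGSC of [9]. The range of $t_k$ includes any nonnegative constant, and also the choice $\max\{0.1,\|z_k\|^2/D_k\}$ made in the experiments of [9]. Those experiments also switch between two secant exponents, whereas our $p$ is fixed. In (4), we have $\theta=1$ if $C=0$, and $\theta=\min\{p/2,1\}$ if $C>0$.

We consider runs that do not terminate, under the assumptions of [9].

**Assumption 1.** The level set $\mathcal L=\{x:f(x)\le f(x_0)\}$ lies in the ball $\|x\|\le X$.

**Assumption 2.** The gradient of $f$ is Lipschitz continuous with constant $L>0$ on a neighborhood of $\mathcal L$.

Let $f_*=\min f$ and $G=\max_{\mathcal L}\|\nabla f\|$. The terms containing $C\gamma_k^ps_k$ cancel in the numerators of (5), so

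$$d_{k+1}=-g_{k+1}+\frac{(g_{k+1}^Ty_k)s_k-(g_{k+1}^Ts_k)y_k-t_k(g_{k+1}^Ts_k)s_k}{D_k}.\tag{6}$$

As in [9], this gives the sufficient descent identity

$$-g_{k+1}^Td_{k+1}=\gamma_{k+1}^2+t_k(g_{k+1}^Ts_k)^2/D_k.\tag{7}$$

Put $a_k=-g_k^Ts_k>0$ and $c_0=(1-\sigma_2)/L$. By (2), we have $(1-\sigma_2)a_k\le y_k^Ts_k\le L\|s_k\|^2$, and

$$\sum_{k\ge0}a_k\le\frac{f(x_0)-f_*}{\sigma_1},\qquad c_0a_k\le\|s_k\|^2,\qquad D_k\ge\max\{\gamma_k^2,\,C\gamma_k^p\|s_k\|^2\}.\tag{8}$$

**Lemma 1.** *Let Assumptions 1 and 2 hold. Put $K=5+\sqrt T/2$. Put $B=2X$ if $\theta=1$, and $B=C^{-1/2}$ otherwise. If $\gamma_k,\gamma_{k+1}\ge\varepsilon>0$, then*

$$\frac{\varepsilon\|s_{k+1}\|}{a_{k+1}}\le2+K\min\Big\{\frac{\|s_k\|}{\varepsilon},\,B\varepsilon^{-\theta}\Big\}.$$

**Proof.** By (6),

$$\|d_{k+1}\|\le\gamma_{k+1}\Big(1+\frac{2\|y_k\|\|s_k\|}{D_k}\Big)+\frac{t_k|g_{k+1}^Ts_k|\,\|s_k\|}{D_k}.$$

The right side of (7) is at least $\gamma_{k+1}^2$, and also at least $2\gamma_{k+1}|g_{k+1}^Ts_k|\sqrt{t_k/D_k}$. Using one of these bounds for each term above, we obtain

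$$\frac{\|s_{k+1}\|}{a_{k+1}}=\frac{\|d_{k+1}\|}{-g_{k+1}^Td_{k+1}}\le\frac1{\gamma_{k+1}}\Big(1+\frac{2\|y_k\|\|s_k\|}{D_k}+\frac{\sqrt{t_k}\,\|s_k\|}{2\sqrt{D_k}}\Big).$$

We have $\sqrt{t_k}\le\sqrt T+\|z_k\|/\sqrt{D_k}$, and (8) gives $\|z_k\|\|s_k\|\le\|y_k\|\|s_k\|+D_k$. Hence

$$\frac{\varepsilon\|s_{k+1}\|}{a_{k+1}}\le\frac32+\Big(\frac52\cdot\frac{\varepsilon\|y_k\|}{\gamma_{k+1}\sqrt{D_k}}+\frac{\sqrt T}2\Big)\frac{\|s_k\|}{\sqrt{D_k}}.$$

The bracket is at most $K$, because

$$\frac{\varepsilon\|y_k\|}{\gamma_{k+1}\sqrt{D_k}}\le\frac{\varepsilon(\gamma_k+\gamma_{k+1})}{\gamma_k\gamma_{k+1}}\le2.$$

Finally, (8) gives $\|s_k\|/\sqrt{D_k}\le\|s_k\|/\varepsilon\le2X/\varepsilon$. When $C>0$, it also gives $\|s_k\|/\sqrt{D_k}\le C^{-1/2}\varepsilon^{-p/2}$. □

### 2.2. Convergence for General Nonlinear Functions

For a given $\varepsilon>0$, write $w_i=\|s_i\|/\varepsilon$ and $b_i=a_i/\varepsilon^2$. Then (8) gives $c_0b_i\le w_i^2$, and Lemma 1 reads

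$$w_{i+1}\le b_{i+1}\big(2+K\min\{w_i,B\varepsilon^{-\theta}\}\big)\qquad\text{whenever }\gamma_i,\gamma_{i+1}\ge\varepsilon.\tag{9}$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $m\ge1$. There is $c_m>0$, depending only on $m,L,X,G,T,C,p$ and $\sigma_2$, such that Algorithm 1 satisfies*

$$\max\{a_{k+1},\dots,a_{k+m+1}\}\ge c_m\,\mu_{k,m}^{q_m}\qquad\text{for all }k\ge0.\tag{10}$$

*Consequently,*

$$\sum_{k\ge0}\mu_{k,m}^{q_m}\le\frac{(m+1)(f(x_0)-f_*)}{\sigma_1c_m}.\tag{11}$$

**Proof.** Take $\varepsilon=\mu_{k,m}/2$ and $b=\max\{b_{k+1},\dots,b_{k+m+1}\}$. Suppose that $b\le1/(2K)$. Apply (9) with the bound $B\varepsilon^{-\theta}$ for $i=k$, and with the bound $w_i$ for $k<i<k+m$. This gives

$$w_{k+m}\le4b+(Kb)^mB\varepsilon^{-\theta}.\tag{12}$$

*Case (i): $w_{k+m}>1/L$.* One of the two terms in (12) exceeds $1/(2L)$. Hence $b>1/(8L)$ or $b>K^{-1}(2LB)^{-1/m}\varepsilon^{\theta/m}$.

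*Case (ii): $w_{k+m}\le1/L$.* Then $\gamma_{k+m+1}\ge2\varepsilon-L\|s_{k+m}\|\ge\varepsilon$, so (9) also holds for $i=k+m$. Therefore

$$c_0b_{k+m+1}\le w_{k+m+1}^2\le b_{k+m+1}^2(2+K/L)^2,$$

and $b\ge c_0(2+K/L)^{-2}$.

Including the possibility $b>1/(2K)$, we have shown that

$$b\ge\min\Big\{\frac1{2K},\ \frac1{8L},\ \frac{c_0}{(2+K/L)^2},\ \frac{\varepsilon^{\theta/m}}{K(2LB)^{1/m}}\Big\}.$$

Since $\varepsilon\le G$, the right side is at least a constant multiple of $\varepsilon^{\theta/m}$. Multiplication by $\varepsilon^2$ gives (10). Summing (10) and using (8) gives (11). □

The exponents $q_m$ decrease to 2. The next proposition shows that the exponent 2 itself is valid for the best iterate.

**Proposition 1.** *Let Assumptions 1 and 2 hold. If $\gamma_0,\dots,\gamma_N\ge\varepsilon>0$, then*

$$N\le\max\{16/c_0,\,2K\}\,\frac{f(x_0)-f_*}{\sigma_1\varepsilon^2}.$$

**Proof.** Let $N\ge1$ and $U_k=\max\{1,w_k/b_k\}$. We have $U_0=1$, since $w_0/b_0=\varepsilon/\gamma_0$. From $c_0b_k\le w_k^2$ we get $1\le U_k\sqrt{b_k/c_0}$. Thus, for $k<N$, (9) gives

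$$U_{k+1}\le2+Kw_k\le\big(2\sqrt{b_k/c_0}+Kb_k\big)U_k .$$

Let $\bar b$ be the mean of $b_0,\dots,b_{N-1}$. The arithmetic–geometric mean inequality and concavity give $1\le U_N\le(2\sqrt{\bar b/c_0}+K\bar b)^N$. Hence $\bar b\ge\min\{c_0/16,1/(2K)\}$, and the claim follows from (8). □

## 3. Construction of Objective Functions

From now on, $\sigma_1,\sigma_2,C$ and $p$ are arbitrary but fixed. An *admissible example* consists of a coercive function $f$ with globally Lipschitz gradient and an infinite run of Algorithm 1 on $f$ with the following property: each $\alpha_k$ is the smallest positive stationary point of $\alpha\mapsto f(x_k+\alpha d_k)$, and is a strict local minimizer.

Such an example satisfies Assumptions 1 and 2 and the strong Wolfe conditions. By (6), its iterates do not depend on the parameters $t_k$.

### 3.1. Interpolation of an Orbit

An *exact orbit* is a sequence of points $x_k$, nonzero vectors $g_k$ and directions $d_k$ such that $d_0=-g_0$, $s_k=\alpha_kd_k$ with $\alpha_k>0$, $g_{k+1}^Ts_k=0$, and

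$$d_{k+1}=-g_{k+1}+\beta_{k+1}s_k,\qquad\beta_{k+1}=\frac{g_{k+1}^Ty_k}{D_k},\qquad D_k=\max\{a_k+C\gamma_k^p\|s_k\|^2,\ \gamma_k^2\}.\tag{13}$$

No function is involved yet. Formula (13) is (5) for exact steps, and $a_k=y_k^Ts_k=\alpha_k\gamma_k^2$.

We use the following form of Whitney's extension theorem [19, Chapter VI, Theorem 4]. The cited statement is for closed sets, and the data below extend to the closure by continuity.

**Lemma 2.** *Let $E\subset\mathbb R^n$ be bounded. Suppose that $\phi:E\to\mathbb R$ and $\psi:E\to\mathbb R^n$ satisfy, for some $M$ and all $x,x'\in E$,*

$$\|\psi(x')-\psi(x)\|\le M\|x'-x\|,\qquad|\phi(x')-\phi(x)-\psi(x)^T(x'-x)|\le M\|x'-x\|^2.\tag{14}$$

*Then there is a bounded function $F$ on $\mathbb R^n$ with globally Lipschitz gradient such that $F=\phi$ and $\nabla F=\psi$ on $E$.*

Let $\Gamma$ be the polygonal path through the points of an exact orbit, and suppose that it does not intersect itself. For $0\le u\le1$, define

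$$\chi(u)=\max\Big\{0,\frac{u-\sigma_1}{1-\sigma_1}\Big\},\qquad\psi(x_k+us_k)=g_k+\chi(u)y_k.\tag{15}$$

Let $\phi(x)$ be the line integral of $\psi$ along $\Gamma$ from $x_0$ to $x$. Then

$$\frac{d}{du}\phi(x_k+us_k)=-(1-\chi(u))a_k,\qquad\phi(x_k)-\phi(x_{k+1})=\frac{1+\sigma_1}2\,a_k.\tag{16}$$

**Lemma 3.** *Suppose that $\Gamma$ is bounded and does not intersect itself, and that each $x_k$ has positive distance from the union of the segments that do not have $x_k$ as an endpoint. If (14) holds on $\Gamma$, then the orbit is the run of an admissible example.*

**Proof.** We first prolong each step slightly. For $k\ge1$, choose $r_k>0$ such that the open ball with center $x_k$ and radius $4r_k$ meets $\Gamma$ only in $(x_{k-1},x_k]\cup[x_k,x_k+\sigma_1s_k]$. Let

$$S_k=\{x_k+us_{k-1}/\|s_{k-1}\|:0<u\le r_k\}.$$

The steps $s_{k-1}$ and $s_k$ are not parallel, since $g_k^Ts_k<0=g_k^Ts_{k-1}$. Thus $S_k$ does not meet the closure $\overline\Gamma$. The sets $S_k$ are pairwise disjoint, since $\|x_k-x_l\|\ge4\max\{r_k,r_l\}$ for $k\neq l$. Put $\phi=\phi(x_k)$ and $\psi=g_k$ on $S_k$, and let $E=\Gamma\cup\bigcup_kS_k$.

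For $x\in E$, let $A_x(v)=\phi(x)+\psi(x)^T(v-x)$. Put $\hat x=x_k$ if $x\in S_k$, and $\hat x=x$ if $x\in\Gamma$. Since $g_k^Ts_{k-1}=0$, we have $A_x=A_{\hat x}$. We claim that any $x,x'\in E$ satisfy

$$A_x=A_{x'}\qquad\text{or}\qquad\|x-\hat x\|+\|x'-\hat x'\|\le R:=\|x-x'\|.$$

It suffices to consider $x\in S_k$. The first alternative holds if $x'\in S_k\cup[x_k,x_k+\sigma_1s_k]$. The second holds in the remaining cases:

- If $x'\in[x_{k-1},x_k]$, then $x_k$ lies between $x'$ and $x$.
- If $x'$ is any other point of $\Gamma$, then $R\ge3r_k$.
- If $x'\in S_l$ with $l\ne k$, then $R\ge2\max\{r_k,r_l\}$.

Under the first alternative, (14) is trivial. Under the second, $\|\hat x-\hat x'\|\le2R$. Hence $\|\psi(x')-\psi(x)\|\le2MR$, and

$$|(A_{x'}-A_x)(x')|\le|(A_{\hat x'}-A_{\hat x})(\hat x')|+2MR\,\|x'-\hat x'\|\le6MR^2.$$

So (14) holds on $E$ with constant $6M$. Let $F$ be given by Lemma 2.

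Every closed set is the zero set of a nonnegative smooth function. Choose such a function $\Theta$ for $\overline\Gamma$, equal to $\|x\|^2$ outside a large ball, and put $f=F+\Theta$. Then $f$ is coercive, its gradient is globally Lipschitz, and $f=\phi$ and $\nabla f=\psi$ on $\Gamma$.

By (16), the slope of $f$ along $[x_k,x_{k+1})$ is negative, the slope at $x_{k+1}$ is zero, and (2) holds. On $S_{k+1}$ we have $f=f(x_{k+1})+\Theta>f(x_{k+1})$. Thus $x_{k+1}$ is the first stationary point along the ray and is a strict local minimizer along it. □

### 3.2. Orbits Built in Stages

Write $\mathbb R^n=H\oplus\mathbb R\zeta$, where $\zeta$ is a unit vector orthogonal to $H$. We call $\zeta^Tx$ the *height* of $x$. A *frame* is a bounded sequence $P_0,P_1,\dots$ in $H$ whose edges $I_j=[P_j,P_{j+1}]$ have length at least 1, with consecutive edges orthogonal. Let $e_j$ be the unit vector along $P_{j+1}-P_j$.

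Fix $m\ge0$ and start at $x_0=P_0$. Stage $j$ consists of the $m+2$ steps with indices $j(m+2)+i$, $0\le i\le m+1$. Its path $\Gamma_j$ will project onto $I_j$. While discussing one stage, we write the index $i$ in place of $j(m+2)+i$.

The data of stage $j$ are a number $\eta>0$, a sign $\tau\in\{-1,1\}$, and positive numbers $\xi_0,\dots,\xi_{m+1}$ whose sum is the length of $I_j$. Its first gradient $g_0$ is supplied by Lemma 4 below, and gives $d_0\in\operatorname{span}\{e_j,\zeta\}$. The step sizes and the remaining gradients are determined by (13) and

$$e_j^Ts_i=\xi_i\quad(0\le i\le m+1),\qquad g_{i+1}=\tau\,2^i\eta\,\nu_i\quad(0\le i\le m).\tag{17}$$

Here $\nu_i$ is the unit normal to $s_i$ in $\operatorname{span}\{e_j,\zeta\}$ with $\zeta^T\nu_i>0$.

Let $\vartheta_i$ be the signed angle from $e_j$ to $d_i$, counted positive towards $\zeta$. The construction is well defined as long as $|\vartheta_i|<\pi/2$. If $i\ge1$ and $\beta_i>0$, the orthogonal decomposition $d_i=-g_i+\beta_is_{i-1}$ gives

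$$\vartheta_i=\vartheta_{i-1}-\tau\arctan\frac{\gamma_i}{\beta_i\|s_{i-1}\|},\qquad\alpha_i\le\frac{\|s_i\|}{\beta_i\|s_{i-1}\|}.\tag{18}$$

We call the stage *regular* if $|\vartheta_i|\le\pi/3$ for all $i$ and $\tau\vartheta_{m+1}\le0$. Note that $|\vartheta_i|\le\pi/3$ implies $\xi_i\le\|s_i\|\le2\xi_i$.

The next lemma shows that one small gradient turns the orbit onto the next edge, with an arbitrarily small decrease during the first two steps.

**Lemma 4.** *Suppose that $j=0$, or that stage $j-1$ is regular with sign $\tau'$. Put $\tau'=0$ if $j=0$. For every $\delta>0$, the first gradient of stage $j$ can be chosen so that the orbit remains exact and $d_0$ is a positive multiple of $e_j-\tau'\delta\zeta$. As $\delta\to0$ with all other data fixed,*

$$\gamma_0,\ a_0,\ \vartheta_0,\ \vartheta_1,\ \alpha_1,\ a_1\to0\qquad\text{and}\qquad\beta_1\to+\infty.$$

**Proof.** For $j=0$, take $g_0=-\delta e_0$. For $j\ge1$, let $\bar s,\bar g,\bar D$ be the values of $s_k,g_k,D_k$ at the last step of stage $j-1$. By (13), $\bar D$ is already determined, and $\bar D+\bar g^T\bar s\ge0$. Put

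$$h=\frac{\bar D+\bar g^T\bar s}{\|\bar s\|^2}\,\bar s-\bar g\ \in\operatorname{span}\{e_{j-1},\zeta\}.$$

Regularity gives $\tau'\zeta^T\bar s\le0$, and (17) gives $\tau'\zeta^T\bar g>0$. Hence $\tau'\zeta^Th<0$. Since $e_j^Th=0$, the vector $v=e_j-\tau'\delta\zeta$ satisfies $v^Th=\delta|\zeta^Th|>0$.

Let $v_\perp$ be the component of $v$ orthogonal to $\bar s$. We have $\|v_\perp\|\ge1$, since $e_j^Tv_\perp=1$. Define

$$\kappa=v^Th/\|v_\perp\|^2>0,\qquad g_0=-\kappa v_\perp .$$

Then $g_0^T\bar s=0$ and $0<\gamma_0\le\delta\|h\|$. The definition of $h$ gives $v^Th=\bar D\,v^T\bar s/\|\bar s\|^2-v_\perp^T\bar g$. Therefore

$$\beta_0=\frac{g_0^T(g_0-\bar g)}{\bar D}=\frac{\kappa\,(v^Th+v_\perp^T\bar g)}{\bar D}=\kappa\,\frac{v^T\bar s}{\|\bar s\|^2},$$

and $d_0=\kappa v_\perp+\beta_0\bar s=\kappa v$.

Now let $\delta\to0$. For every $j\geq0$ we have $\gamma_0\to0$, $\vartheta_0\to0$ and $\|s_0\|\to\xi_0$. Hence $a_0\to0$ and $D_0\to0$. It follows that $\beta_1=(\eta^2-g_1^Tg_0)/D_0\to+\infty$. By (18), $\vartheta_1\to0$ and $\alpha_1\to0$, so $a_1=\alpha_1\eta^2\to0$. □

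**Lemma 5.** *Consider a bounded exact orbit made of regular stages. Suppose that:*

- *(a) $\|y_k\|\le L_1\|s_k\|$ for some $L_1$ and all $k$;*
- *(b) $\inf_{j\ge i+2}\operatorname{dist}(I_i,I_j)>0$ for each $i$;*
- *(c) condition (14) holds with one constant for all $x\in\Gamma_i$ and $x'\in\Gamma_j$ with $|i-j|\ge2$.*

*Then the orbit is the run of an admissible example.*

**Proof.** The path $\Gamma_j\cup\Gamma_{j+1}$ projects one-to-one onto two orthogonal edges, and each step is at most twice as long as its projection. Thus the arc between two of its points $x,x'$ has length at most $2\sqrt2\,\|x-x'\|$. Together with (b), this gives the geometric hypotheses of Lemma 3.

By (a) and (15), $\psi$ is Lipschitz in arc length with constant $L_1/(1-\sigma_1)$. The quantity $\phi(x')-\phi(x)-\psi(x)^T(x'-x)$ is the line integral of $\psi-\psi(x)$ along the arc. Hence (14) holds on $\Gamma_j\cup\Gamma_{j+1}$ with $M=4L_1/(1-\sigma_1)$. The remaining pairs are covered by (c), so Lemma 3 applies. □

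## 4. Sharpness Results

In the proofs of Theorems 2 and 3, the constants implied by $O(\cdot)$ do not depend on the stages or points considered.

### 4.1. Half of the Gradients Can Stay Large

**Theorem 2.** *There is an admissible example in $\mathbb R^3$ with $\gamma_k=1$ for every odd $k$.*

**Proof.** Let $H=\mathbb R^2$, with coordinates numbered 0 and 1, and put $v_l=(-1)^{\lfloor l/2\rfloor}(1+2^{-l})$. Let $P_j$ have $v_j$ in coordinate $j\bmod2$ and $v_{j+1}$ in the other coordinate. This frame spirals towards the boundary of the square $[-1,1]^2$, and its edges have length at least 2. On $I_j$, the maximum norm lies between $1+2^{-j-1}$ and $1+2^{-j}$. Hence

$$\operatorname{dist}(I_i,I_j)\ge2^{-i-2}\qquad(j\ge i+2).\tag{19}$$

Take $m=0$. In every stage, let $\eta=1$, $\tau=1$ and $\xi_0=\xi_1$. By Lemma 4, we may choose $\delta$ in stage $j$ so that $\beta_1>0$ and

$$\gamma_0,\ a_0,\ a_1,\ |\vartheta_0|,\ |\vartheta_1|\le4^{-j}.$$

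Since $\vartheta_1<\vartheta_0\le0$, the stage is regular and the construction continues. The height varies by $O(4^{-j})$ during stage $j$, so the orbit is bounded. Also, $\|y_k\|\le2\le2\|s_k\|$. It remains to check condition (c) of Lemma 5.

Put $\omega(u)=\chi(2u)$ for $0\le u\le\frac12$, and $\omega(u)=1-\chi(2u-1)$ for $\frac12\le u\le1$. Suppose that the projection of $x\in\Gamma_j$ has relative position $u$ on $I_j$. Then (15) gives

$$\psi(x)=\omega(u)\zeta+O(4^{-j}).$$

Let $\tilde x$ be the point with relative position $u$ on the corresponding side of the square. It lies within $O(2^{-j})$ of the projection of $x$. Since $\omega$ is Lipschitz and $\omega(0)=\omega(1)=0$, the map $\tilde x\mapsto\omega(u)$ is a Lipschitz function on the boundary of the square.

Let $x\in\Gamma_i$, $x'\in\Gamma_j$, $j\ge i+2$ and $R=\|x-x'\|$. By (19), $2^{-i}\le4R$. Therefore

$$\|\psi(x')-\psi(x)\|=O(\|\tilde x'-\tilde x\|+4^{-i})=O(R).$$

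Both $\phi(x')-\phi(x)$ and $\zeta^T(x'-x)$ are $O(4^{-i})=O(R^2)$. Since $R$ is bounded, $\psi(x)^T(x'-x)$ and $\psi(x')^T(x'-x)$ are $O(R^2)$ as well. Thus (c) holds, and Lemma 5 applies. By (17), $\gamma_k=1$ for odd $k$. □

### 4.2. Optimality of the Exponents

Fix $m\ge1$ and put $\ell=1/(4\sqrt{1+C})$. We first build a stage that contains $m+1$ gradients of norm at least $\eta$ and decreases the objective by only $O(\eta^{q_m})$.

**Lemma 6.** *There is $\eta_*\in(0,1]$, depending only on $m,C,p$, with the following property. In the situation of Lemma 4, for every $\eta\in(0,\eta_*]$ and either sign $\tau$, there is a regular stage $j$ such that:*

- *(i) $\gamma_0\le\eta$, and $\eta\le\gamma_i\le2^m\eta$ for $1\le i\le m+1$;*
- *(ii) $\|s_i\|\ge\ell\eta$ for all $i$, and $\sum_{i=0}^{m+1}a_i\le(m+1)4^m\eta^{q_m}$;*
- *(iii) the height varies by at most $2^{-j}$ during the first two steps, and afterwards moves monotonically in the direction $-\tau$ by at most 1.*

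**Proof.** Put $\lambda=\eta^{\theta/m}$. Choose $\eta_*$ so that $\eta\le\eta_*$ implies

$$2^m\eta\le1,\qquad\lambda\le\tfrac12,\qquad2^{m-1}\lambda/\ell\le\pi/(6m).$$

Define

$$\xi_i=\ell\,\eta^{1-\theta}\lambda^{i-1}\qquad(1\le i\le m+1).$$

Then $\xi_{m+1}=\ell\eta$ and $\sum_{i\ge1}\xi_i\le2\ell\le\frac12$. The remaining length $\xi_0$ is thus at least $\frac12$.

By Lemma 4, for small $\delta$ we have

$$\gamma_0\le\eta,\qquad a_0+a_1\le\eta^{q_m},\qquad\alpha_1\le\tfrac12,\qquad|\vartheta_0|,|\vartheta_1|\le\pi/6,$$

and the first part of (iii) holds. We show by induction that

$$|\vartheta_i|\le\frac\pi6+\frac{(i-1)\pi}{6m},\qquad\alpha_i\le\lambda\qquad(2\le i\le m+1).\tag{20}$$

At step $i$, we know that $\alpha_{i-1}\le\frac12$ and $\xi_{i-1}\le\|s_{i-1}\|\le2\xi_1$. Since $\eta\le\gamma_{i-1}\le1$, the definition of $\theta$ gives

$$C\gamma_{i-1}^{p-2}\|s_{i-1}\|^2\le4C\ell^2\,\gamma_{i-1}^{p-2}\eta^{2-2\theta}\le4C\ell^2\le\tfrac14 .$$

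Hence $D_{i-1}=\gamma_{i-1}^2$ in (13). As $\gamma_i=2\gamma_{i-1}$, the Cauchy–Schwarz inequality gives $2\le\beta_i\le6$. The turning angle in (18) is therefore at most

$$\frac{\gamma_i}{2\xi_{i-1}}\le\frac{2^m\eta}{2\xi_m}=\frac{2^{m-1}\lambda}{\ell}\le\frac\pi{6m}.$$

This proves the first bound in (20). Then $\|s_i\|\le2\xi_i$, and (18) gives $\alpha_i\le\xi_i/\xi_{i-1}=\lambda$.

By (20), $a_i=\alpha_i\gamma_i^2\le4^m\lambda\eta^2=4^m\eta^{q_m}$ for $i\ge2$. This establishes (i) and (ii).

The turning angle at $i=2$ is at least $\arctan(\eta/(6\xi_1))$, a bound independent of $\delta$. All later turns have the same sign. For sufficiently small $\delta$, we thus have $\tau\vartheta_i<0$ for all $i\ge2$. So the stage is regular, and these steps move the height in the direction $-\tau$ by at most $\sqrt3\sum_{i\ge2}\xi_i\le1$. □

Infinitely many such stages must fit into a bounded set while remaining far enough apart for (14). A Cantor set provides a suitable frame.

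**Lemma 7.** *Let $\{\varepsilon_l\}_{l\ge0}$ be positive, nonincreasing and summable. There are a frame in $\mathbb R^{12}$ and a constant $c>0$ such that*

$$\operatorname{dist}(I_i,I_j)\ge c\,(\varepsilon_i+\dots+\varepsilon_j)^{1/3}\qquad(j\ge i+2).$$

**Proof.** Identify the sixteen digits in base 16 with the vectors of $\{0,1\}^4$. For $u\in[0,1)$, let $u^{(1)},u^{(2)},\dots$ be the digit vectors of its standard expansion, and put

$$W(u)=\sum_{r\ge1}(2/5)^ru^{(r)}\in[0,2/3]^4.$$

If the expansions of $u$ and $u'$ first differ at digit $r$, then $|u-u'|\le16^{1-r}$ and $\|W(u)-W(u')\|\ge\frac13(2/5)^r$. Since $(2/5)^3>1/16$ and $3\cdot16^{1/3}<8$, we obtain

$$\|W(u)-W(u')\|\ge\tfrac18|u-u'|^{1/3}.$$

Let $S=\sum_l\varepsilon_l$, and define

$$u_l=\frac1S\sum_{0\le r\le l-3}\varepsilon_r,\qquad v_l=W(u_l)+(-1)^l(1,0,0,0).$$

If $l$ and $l'$ have opposite parity, then $\|v_l-v_{l'}\|\ge4/3$. Thus $\|v_l-v_{l'}\|\ge\frac18|u_l-u_{l'}|^{1/3}$ for all $l,l'$.

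Split $\mathbb R^{12}$ into three blocks $\mathbb R^4$, numbered modulo 3. Let $P_j$ have $v_l$ in block $l$ for $l=j,j+1,j+2$. The edge $I_j$ changes only block $j$, from $v_j$ to $v_{j+3}$. Hence consecutive edges are orthogonal, and all edges have length at least $4/3$.

Let $j\ge i+2$. There are $l\in\{i+1,i+2\}$ and $l'\in\{j+1,j+2\}$ with $l\equiv l'\pmod 3$. The corresponding block equals $v_l$ throughout $I_i$ and $v_{l'}$ throughout $I_j$. By monotonicity,

$$u_{l'}-u_l\ge u_{j+1}-u_{i+2}=\frac{\varepsilon_i+\dots+\varepsilon_{j-2}}S\ge\frac{\varepsilon_i+\dots+\varepsilon_j}{3S}.$$

The claim follows with $c=\frac18(3S)^{-1/3}$. □

**Theorem 3.** *Let $m\ge1$, and let $\{\eta_j\}$ be positive and nonincreasing. There is an admissible example in $\mathbb R^{13}$ with*

$$\gamma_{j(m+2)+i}\ge\eta_j\qquad\text{for }1\le i\le m+1\text{ and all large }j\tag{21}$$

*if and only if $\sum_j\eta_j^{q_m}<\infty$. In particular, there is an admissible example in $\mathbb R^{13}$ for which $\sum_k\mu_{k,m}^q=\infty$ for every $0<q<q_m$.*

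**Proof.** Necessity follows from (11). For sufficiency, replace $\eta_j$ by $\min\{\eta_j,\eta_*\}$, which changes only finitely many terms. Take the frame of Lemma 7 with $\varepsilon_j=\eta_j^{q_m}$.

Let $Z_j$ be the height at the start of stage $j$, so that $Z_0=0$. Build stage $j$ by Lemma 6 with $\eta=\eta_j$, taking $\tau=1$ if $Z_j\ge0$ and $\tau=-1$ otherwise. By (iii), the absolute height on $\Gamma_j$ is at most $\max\{|Z_j|,1\}+2^{-j}$. It therefore never exceeds 3, and the orbit is bounded.

We check the conditions of Lemma 5. For every step of stage $j$, including the last, (i) and (ii) give

$$\|y_k\|\le2^{m+1}\eta_j\le(2^{m+1}/\ell)\,\|s_k\|.$$

This is (a), and (b) follows from Lemma 7.

For (c), let $x\in\Gamma_i$, $x'\in\Gamma_j$, $j\ge i+2$ and $R=\|x-x'\|$. Since $q_m\le3$ and $\eta_i\le1$, Lemma 7 gives

$$R\ge c\Big(\sum_{l=i}^j\eta_l^{q_m}\Big)^{1/3}\ge c\,\eta_i .$$

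By (15) and (i), both $\|\psi(x)\|$ and $\|\psi(x')\|$ are at most $2^m\eta_i=O(R)$. By (16) and (ii),

$$|\phi(x')-\phi(x)|\le(m+1)4^m\sum_{l=i}^j\eta_l^{q_m}=O(R^3).$$

This is $O(R^2)$ because $R$ is bounded. Hence (c) holds, and Lemma 5 gives an admissible example satisfying (21).

For the last assertion, take

$$\eta_j=\big((j+2)\ln^2(j+2)\big)^{-1/q_m}.\tag{22}$$

This sequence is summable to the power $q_m$ and to no smaller power. □

### 4.3. Rates for the Quantiles of the Gradient Norms

For $0<\rho\le1$, let $Q_N(\rho)$ be the $\lceil\rho N\rceil$-th smallest of $\gamma_0,\dots,\gamma_{N-1}$. It is the best accuracy reached by at least a fraction $\rho$ of the first $N$ iterates.

**Theorem 4.**

*(i) Let $m\ge1$ and $\frac1{m+2}\le\rho<\frac1{m+1}$. Under Assumptions 1 and 2, every infinite run of Algorithm 1 satisfies*

$$Q_N(\rho)=o\big(N^{-m/(2m+\theta)}\big).$$

*There is an admissible example in $\mathbb R^{13}$ with*

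$$Q_N(\rho)\ge(N\ln^2N)^{-m/(2m+\theta)}\qquad\text{for all large }N.$$

*(ii) There is an admissible example in $\mathbb R^3$ with $\inf_NQ_N(\rho)>0$ for every $\rho\ge\frac12$.*

**Proof.** (i) Note that $1/q_m=m/(2m+\theta)$. By (11) and dominated convergence,

$$\varepsilon^{q_m}\,\#\{k:\mu_{k,m}>\varepsilon\}\to0\qquad\text{as }\varepsilon\to0 .$$

Fix $c>0$ and take $\varepsilon=cN^{-1/q_m}$. The first $N$ indices contain $\lfloor N/(m+1)\rfloor$ disjoint blocks of $m+1$ consecutive indices. All but $o(N)$ of these blocks contain an index with $\gamma_k\le\varepsilon$. Since $\rho<1/(m+1)$, we get $Q_N(\rho)\le cN^{-1/q_m}$ for large $N$. As $c$ is arbitrary, the upper bound follows.

For the lower bound, use Theorem 3 with the sequence (22). For large $N$, an index $k<N$ can satisfy $\gamma_k<(N\ln^2N)^{-1/q_m}$ only if it is a positive multiple of $m+2$. The number of such multiples is $\lceil N/(m+2)\rceil-1<\lceil\rho N\rceil$.

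(ii) In the example of Theorem 2, only positive even indices can satisfy $\gamma_k<\min\{\gamma_0,1\}$. There are $\lceil N/2\rceil-1<\lceil\rho N\rceil$ such indices below $N$. □

Table 1 lists the first few exponents.

**Table 1.** Worst-case decay exponent of $Q_N(\rho)$ under Assumptions 1 and 2, over all dimensions.

| Fraction $\rho$ | HTTCG, or HTTCGSC with $p\ge2$ | HTTCGSC with $p=1$ |
|---|---|---|
| $[1/2,\,1]$ | no convergence | no convergence |
| $[1/3,\,1/2)$ | $1/3$ | $2/5$ |
| $[1/4,\,1/3)$ | $2/5$ | $4/9$ |
| $[1/5,\,1/4)$ | $3/7$ | $6/13$ |
| $[\frac1{m+2},\,\frac1{m+1})$ | $\frac m{2m+1}$ | $\frac{2m}{4m+1}$ |

**Remark 2.** The examples extend to all higher dimensions by adding the squares of the extra variables and starting those variables at zero.

## 5. Conclusions

For a bounded level set, a Lipschitz gradient and Wolfe steps, the lower limit proved in [9] can be strengthened to the summability bounds (11). Their exponents are optimal in dimension 13 and above. In dimension 3 and above, the full sequence of gradients need not tend to zero. Both limitations persist when every step is the first local minimizer along the search direction.

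The results also clarify the role of the modified secant equation. It changes only the denominator of the direction, and it is not needed for $\liminf\gamma_k=0$ or for the $O(\varepsilon^{-2})$ bound on the best iterate. It improves the worst-case exponents of the quantiles below the median exactly when $p<2$, and no fixed $p$ makes the median converge for all problems.

Our examples have Lipschitz gradients, but we do not claim that they are smoother or that their dimensions are minimal. The sharp exponents for smoother functions and for small dimensions are not determined here.

## References

1. Hager, W.W.; Zhang, H. A survey of nonlinear conjugate gradient methods. *Pac. J. Optim.* **2006**, *2*, 35–58.
2. Powell, M.J.D. Nonconvex minimization calculations and the conjugate gradient method. In *Numerical Analysis*; Lecture Notes in Mathematics 1066; Springer: Berlin, Germany, 1984; pp. 122–141.
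3. Dai, Y.H. Convergence properties of the BFGS algorithm. *SIAM J. Optim.* **2002**, *13*, 693–701.
4. Diao, R. Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants. *arXiv* **2026**, arXiv:2609.09686.
5. Gilbert, J.C.; Nocedal, J. Global convergence properties of conjugate gradient methods for optimization. *SIAM J. Optim.* **1992**, *2*, 21–42.
6. Dai, Y.H.; Liao, L.Z. New conjugacy conditions and related nonlinear conjugate gradient methods. *Appl. Math. Optim.* **2001**, *43*, 87–101.
7. Zhang, L.; Zhou, W.; Li, D. A descent modified Polak–Ribière–Polyak conjugate gradient method and its global convergence. *IMA J. Numer. Anal.* **2006**, *26*, 629–640.
8. Zhang, L.; Zhou, W.; Li, D. Some descent three-term conjugate gradient methods and their global convergence. *Optim. Methods Softw.* **2007**, *22*, 697–711.
9. Tian, Q.; Wang, X.; Pang, L.; Zhang, M.; Meng, F. A new hybrid three-term conjugate gradient algorithm for large-scale unconstrained problems. *Mathematics* **2021**, *9*, 1353.
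10. Li, D.; Fukushima, M. A modified BFGS method and its global convergence in nonconvex minimization. *J. Comput. Appl. Math.* **2001**, *129*, 15–35.
11. Chan-Renous-Legoubin, R.; Royer, C.W. A nonlinear conjugate gradient method with complexity guarantees and its application to nonconvex regression. *EURO J. Comput. Optim.* **2022**, *10*, 100044.
12. Neumaier, A.; Kimiaei, M.; Azmi, B. Globally linearly convergent nonlinear conjugate gradients without Wolfe line search. *Numer. Algorithms* **2024**, *97*, 1607–1633.
13. Grippo, L.; Lucidi, S. A globally convergent version of the Polak–Ribière conjugate gradient method. *Math. Program.* **1997**, *78*, 375–391.
14. Gratton, S.; Sim, C.-K.; Toint, P.L. Refining asymptotic complexity bounds for nonconvex optimization methods, including why steepest descent is $o(\epsilon^{-2})$ rather than $\mathcal O(\epsilon^{-2})$. *arXiv* **2024**, arXiv:2408.09124.
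15. Li, P.; Tan, V.Y.F. Last-iterate stationarity of Muon with finitely many Newton–Schulz iterations. *arXiv* **2026**, arXiv:2610.34158.
16. Lucambio Pérez, L.R.; Prudente, L.F. On the Fletcher–Reeves and Dai–Yuan conjugate gradient methods for vector optimization. *arXiv* **2026**, arXiv:2611.37617.
17. Mascarenhas, W.F. The divergence of the BFGS and Gauss Newton methods. *Math. Program.* **2014**, *147*, 253–276.
18. Whitney, H. A function not constant on a connected set of critical points. *Duke Math. J.* **1935**, *1*, 514–517.
19. Stein, E.M. *Singular Integrals and Differentiability Properties of Functions*; Princeton University Press: Princeton, NJ, USA, 1970.
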